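# Optimal Small-Signal Station Keeping of an Underactuated Autonomous Underwater Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal station keeping of an underactuated six degrees-of-freedom underwater vehicle is studied in the limit of small errors and disturbances. The vehicle is neutrally buoyant and bottom-heavy, its damping is smooth with a positive definite linear part, and its model and state are known. Its linearization is not stabilizable, so the usual Riccati theory does not apply. The optimal regulation cost is at most linear in the initial error exactly when the mean drifts produced by sinusoidal thrust positively span the uncontrollable directions. Under this condition, the station keeping game is solved to leading order. The regulation value is given by a semidefinite program. The mean cost of resisting a steady force is the support function of a convex set of multipliers. The optimal long-run attenuation level is the supremum of linear $H_\infty$ levels over the same set. State feedback approaches these limits, and no causal controller improves on them. The spanning condition can hold with a single thruster.

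## I. Introduction

The time that an autonomous underwater vehicle (AUV) can spend on station depends on the effort needed to reject waves and currents. Many AUVs cannot thrust in every direction. To hold both position and attitude against a side force, such a vehicle must keep maneuvering. A designer therefore needs to know what this maneuvering must cost and how well disturbances can be attenuated.

Walters and Dixon [1] posed station keeping as a zero-sum game with a quadratic cost and approximated its value with a differentiable critic. Their result and its sequel [2] require full actuation, and [1] leaves underactuated vehicles to future work. The difficulty is more basic than the choice of learning law. When the linearization is stabilizable, Riccati equations determine the leading term of the value function [3] and the local $H_\infty$ level [4]. A vehicle that cannot thrust independently in its three translations and its heading has uncontrollable modes at zero and violates Brockett's condition [5], so neither result is available.

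Such vehicles have been stabilized by time-varying feedback [6], iterated sinusoidal maneuvers [7], switching [8], and feedback in polar coordinates [9]. These designs do not identify the best achievable performance. Inverse optimal designs [10] minimize a cost derived from the controller. Moment relaxations [11] bound a prescribed cost through a hierarchy of semidefinite programs of growing size. The closest results concern quadratic approximations. Brockett [12] related controllability under quadratic drift to indefinite linear-quadratic problems. Small-time obstructions are found in [13], and stabilizing feedback is constructed in [14]. As a controllability test, the spanning condition used below belongs to that line of work.

This paper determines the optimal small-signal performance. The critic is quadratic in the stabilizable coordinates and *linear* in the uncontrollable ones, with a linear weight that ranges over a convex set $\Lambda$. Under Assumptions 1 and 2, and when $\Lambda$ is bounded, Theorem 1 gives the leading term of the value function. Theorem 2 gives the cost of a steady force and the optimal long-run attenuation level, for disturbances that need not be matched to the control. To the author's knowledge, these are the first such counterparts of [3] and [4] for this class of systems. Theorem 3 verifies the hypotheses for a family of vehicles with one thruster.

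Several tools are borrowed. The matrix inequality is that of [15]. Lemma 1 adapts the time-shift and covariance arguments of [16], [17], and Lemma 3 is a variant of a necessity argument from linear $H_\infty$ theory [18]. Using an accumulated error as a multiplier comes from approachability [19] and queueing control [20].

## II. Vehicle Model

The equations of motion are [21]
$$\dot\eta=J(\eta)\nu,\qquad M\dot\nu+C(\nu)\nu+D(\nu)\nu+g(\eta)=B_au+\tau_d. \tag{1}$$
Here $\eta=(\eta_1,\eta_2,\eta_3,\phi,\theta,\psi)$ contains the position and the Euler angles, with $|\theta|<\pi/2$, and $\nu$ is the body-fixed velocity. The matrix $J$ is the usual kinematic transformation, $M=M^T\succ0$ is the inertia, and $C$ is the Coriolis matrix. The damping $D$ is smooth, with $D(0)+D(0)^T\succ0$. The constant matrix $B_a$ describes reversible body-fixed thrusters.

The vehicle is neutrally buoyant and bottom-heavy, so that
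$$g(\eta)=\kappa\,(0,0,0,\cos\theta\sin\phi,\sin\theta,0)^T,\qquad\kappa>0.$$
Let $G\triangleq g'(0)$ and $\mathcal T\triangleq\operatorname{range}B_a+\operatorname{range}G$. The case of interest is $k\triangleq6-\dim\mathcal T\ge1$. The disturbance is split as $\tau_d=\Gamma_ww+\Gamma_ee$, where $\operatorname{range}\Gamma_w\subset\mathcal T$ and $\Gamma_e$ is arbitrary. Thus $w$ may include unactuated roll and pitch moments, while $e$ includes loads that cannot be balanced at rest.

With $\zeta=(\eta,\nu)$, the dynamics take the form
$$\dot\zeta=f(\zeta)+g_u(\zeta)u+g_w(\zeta)w+g_e(\zeta)e,\qquad f(0)=0. \tag{2}$$
Sections III–V apply to any system (2) that is smooth on an open set containing the origin and satisfies the next two assumptions. Choose linear coordinates $\zeta=(\xi,z)$, with $z\in\mathbb R^k$ and $k\geq1$, such that $\{z=0\}$ is the range of $[\,f'(0)\ \ g_u(0)\,]$.

**Assumption 1.** The range of $g_w(0)$ lies in $\{z=0\}$, and the restriction $(A,B)$ of $(f'(0),g_u(0))$ to this subspace is stabilizable.

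With $n\triangleq|\zeta|+|u|+|w|$, Taylor's theorem gives, for small $\zeta$ and all inputs,
$$\begin{aligned}\dot\xi&=A\xi+A_zz+Bu+B_ww+O(|\zeta|n+|e|),\\ \dot z&=\bar\Pi(\zeta,u,w)+Ee+O(|\zeta|^2n+|\zeta||e|).\end{aligned} \tag{3}$$
The components of $\bar\Pi$ are quadratic forms in which every monomial contains a factor from $\zeta$.

**Assumption 2.** $\bar\Pi(\zeta,u,0)=0$ whenever $A\xi+A_zz+Bu=0$.

**Property 1.** The vehicle (1) satisfies both assumptions, for any thruster layout.

*Proof.* Write $D=D(0)$ and $\mathcal A=f'(0)$, so that $\mathcal A(\eta,\nu)=(\nu,-M^{-1}(D\nu+G\eta))$. An eigenvalue $s\ne0$ with $\operatorname{Re}s\ge0$ would give $\eta^*(sM+D+G/s)\eta=0$ for some $\eta\neq0$. This is impossible because the real part is positive.

If $\mathcal A^2(\eta,\nu)=0$, then $D\nu+G\eta=0$ and $G\nu=0$. Hence $\nu^TD\nu=0$ and $\mathcal A(\eta,\nu)=0$. It follows that $\mathcal A$ maps its range onto itself, so $[A\ B]$ is onto. The Hautus test now gives stabilizability.

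A vector $(0,M^{-1}\tau)$ lies in $\{z=0\}$ exactly when $\tau\in\mathcal T$. This gives the dimension $k$ and the condition on $g_w$. Steady states of the linearization have $\nu=0$. There $\dot z$ vanishes identically when $w=e=0$, since $B_au-g(\eta)\in\mathcal T$. ∎

Let $\Pi$ be the restriction of $\bar\Pi$ to $z=0$. The *reduced model* and its gauge are
$$\dot\xi=A\xi+Bu+B_ww,\qquad\dot z=\Pi(\xi,u,w)+Ee,\qquad\rho(\zeta)\triangleq(|\xi|^2+|z|)^{1/2}. \tag{4}$$

## III. Formulation of the Zero-Sum Differential Game

For $Q\succ0$, $R\succ0$ and $\gamma>0$, define
$$L\triangleq\zeta^TQ\zeta+u^TRu,\qquad r\triangleq L-\gamma^2|w|^2,$$
and let $\ell(\xi,u)$ be the restriction of $L$ to $z=0$. Admissible controls are locally square integrable and produce a solution for all $t\ge0$. The regulation value is
$$V(\zeta_0)\triangleq\inf_u\int_0^\infty L\,dt,\qquad\zeta(0)=\zeta_0,\quad w=e=0.$$
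Extended station keeping is described by the long-run value
$$\mathcal V_\gamma(a,e)\triangleq\inf\ \sup_{\|w\|_\infty\le a}\ \limsup_{t\to\infty}\frac1t\int_0^tr\,d\tau,\qquad\zeta(0)=0. \tag{5}$$
In (5), $e$ is constant and the infimum is over all nonanticipative maps from $w$ to admissible controls. The controller may therefore be nonlinear, dynamic or discontinuous, and may know $e$ and the present value of $w$.

**Property 2.** In the variables $\xi/a$, $z/a^2$, $u/a$, $w/a$, $e/a^2$, the dynamics (2) differ from (4) by $O(a)$, uniformly on bounded sets. Likewise, $L/a^2$ differs from $\ell$ by $O(a)$.

This is immediate from (3). Fix a time interval and a law $u=K\xi+\sigma(t)$ with $\sigma$ bounded. By Gronwall's inequality, the scaled trajectories and costs are then within $O(a)$ of those of (4), uniformly over bounded initial states and disturbances.

A *harmonic motion* is a solution $(\xi,u)=\operatorname{Re}[(\hat\xi,\hat u)\exp(i\omega t)]$, $\omega\ge0$, of $\dot\xi=A\xi+Bu$. Time averages along it, with $w=0$, are denoted by $\langle\cdot\rangle$. Define
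$$\Lambda\triangleq\{\lambda\in\mathbb R^k:\langle\ell\rangle+\lambda^T\langle\Pi\rangle\ge0\text{ for every harmonic motion}\},\qquad h(z)\triangleq\sup_{\lambda\in\Lambda}\lambda^Tz. \tag{6}$$
The set $\Lambda$ is closed and convex, and contains a neighborhood of zero.

For symmetric $P$, the critic $\lambda^Tz+\xi^TP\xi$ has the Hamiltonian
$$H_{\lambda,P}(\xi,u,w)\triangleq\ell+\lambda^T\Pi+2\xi^TP(A\xi+Bu+B_ww).$$
The pair $(\lambda,P)$ is called *feasible* if the form $H_{\lambda,P}(\xi,u,0)$ is positive semidefinite, and *strict* if it is positive definite. Feasibility is one linear matrix inequality, so
$$V_0(\zeta)\triangleq\sup\{\lambda^Tz+\xi^TP\xi:(\lambda,P)\text{ feasible}\} \tag{7}$$
is a semidefinite program. It satisfies $V_0(a\xi,a^2z)=a^2V_0(\xi,z)$. If $(\lambda,P)$ is feasible, then $(\vartheta\lambda,\vartheta P)$ is strict for $0\le\vartheta<1$.

Finally, let $\gamma(\lambda)$ be the infimum of those $\gamma>0$ for which there are $P$ and $K$, with $A+BK$ Hurwitz, such that
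$$H_{\lambda,P}(\xi,K\xi,w)\le\gamma^2|w|^2\quad\text{for all }\xi,w. \tag{8}$$
This is the linear state-feedback $H_\infty$ level for the possibly indefinite cost $\ell+\lambda^T\Pi$. Set
$$\gamma^*\triangleq\sup_{\lambda\in\Lambda}\gamma(\lambda). \tag{9}$$
Throughout, $c$ denotes a positive constant that may change from line to line.

## IV. Approximate Solution

This section concerns the reduced model. The first lemma converts the dual of (7) into a maneuver.

**Lemma 1.** *Let $w=e=0$, $\zeta_0=(\xi_0,z_0)$ and $V_0(\zeta_0)<\infty$.*

*(i) For every $\varepsilon>0$, a bounded control steers (4) from $\zeta_0$ to $\{\rho<\varepsilon\}$ in a finite time $T\ge1$, with $\int_0^T\ell\,dt<V_0(\zeta_0)+\varepsilon$.*

*(ii) If $\xi_0=0$, there are finitely many harmonic motions with $\sum\langle\ell\rangle=V_0(\zeta_0)$ and $\sum\langle\Pi\rangle=-z_0$.*

*Proof.* Regard a quadratic form in $(\xi,u)$ as a linear function of the matrix $(\xi,u)(\xi,u)^T$, written with square brackets. The pair $(0,0)$ is strict. By Slater's theorem, the dual of (7) has a minimizer $X\succeq0$, with blocks $X_{ij}$, such that
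$$\ell[X]=V_0(\zeta_0),\quad\Pi[X]=-z_0,\quad AX_{11}+BX_{21}+(AX_{11}+BX_{21})^T+\xi_0\xi_0^T=0. \tag{10}$$
Let $K=X_{21}X_{11}^\dagger$. Then $X_{21}=KX_{11}$ and $X_{22}\succeq KX_{11}K^T$. The last two equations in (10) do not involve $X_{22}$, and $R\succ0$. Minimality therefore forces $X_{22}=KX_{11}K^T$.

With $\Theta(t)=\exp((A+BK)t)$, the last equation in (10) integrates to
$$X_{11}=\int_0^t\Theta\xi_0\xi_0^T\Theta^Td\tau+\Theta(t)X_{11}\Theta(t)^T.$$
Thus $\Theta\xi_0$ is square integrable and decays exponentially. The last term converges to a matrix $Y\succeq0$ with $\Theta(t)Y\Theta(t)^T=Y$ for all real $t$. Write $Y=\sum_jy_jy_j^T$ as a finite sum. Each $\Theta(t)y_j$ is bounded on $\mathbb R$. Each $y_j$ lies in the controllable subspace, because the flow induced on the quotient by that subspace tends to zero while preserving the image of $Y$.

For large $\tau$, define the $j$th burst as follows. Steer $\xi$ from $0$ to $y_j/\sqrt\tau$ in unit time, apply $u=K\xi$ for time $\tau$, and steer back to $0$ in unit time. The steering segments can be taken of size $O(\tau^{-1/2})$. The middle segments together contribute exactly $Y$ to $\int\xi\xi^Tdt$.

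Run the bursts consecutively from time $\tau$, and superpose them on the transient $(\Theta\xi_0,K\Theta\xi_0)$. The cross terms vanish as $\tau\to\infty$. Hence $\int(\xi,u)(\xi,u)^Tdt\to X$, and the terminal value of $\xi$ tends to zero. Now (10) gives (i).

If $\xi_0=0$, then $X_{11}=Y$, and $X$ is the sum of the mean second moments of the motions $(\Theta y_j,K\Theta y_j)$. These motions are bounded on $\mathbb R$, so each is a finite sum of harmonic motions. Products of distinct frequencies average to zero, which gives (ii). ∎

**Lemma 2.** *One has $V_0(0,z)=h(z)$ and $V_0\ge\rho^2/c$. Every $\lambda\in\operatorname{int}\Lambda$ belongs to a strict pair. If $\Lambda$ is bounded, then $V_0$ is continuous and $V_0\le c\rho^2$.*

*Proof.* Let $\Lambda'$ be the set of multipliers of feasible pairs. Averaging $H_{\lambda,P}$ along harmonic motions gives $\Lambda'\subset\Lambda$, so $V_0(0,z)\le h(z)$. Lemma 1(ii) gives the reverse inequality. The convex sets $\Lambda'$ and $\Lambda$ thus have the same support function and the same interior. For interior $\lambda$, some $\vartheta\in(0,1)$ has $\lambda/\vartheta\in\Lambda'$, and scaling gives a strict pair. All small pairs are feasible, so $V_0\ge\rho^2/c$.

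Let $\Lambda$ be bounded and $w=e=0$. Integrating $H_{\lambda,P}\ge0$ under a fixed stabilizing feedback gives $\xi^TP\xi\le c|\xi|^2$ for all feasible pairs. Hence $V_0\le c\rho^2$. Integrating along an arbitrary trajectory then gives
$$V_0(\zeta(0))\le\int_0^T\ell\,dt+c\rho(\zeta(T))^2.$$
By Lemma 1(i), $V_0$ is the infimum of the right side over $T$ and $u$, so it is upper semicontinuous. It is lower semicontinuous by (7). ∎

The next lemma supplies the waveform used by the maximizing player.

**Lemma 3.** *Let $(\lambda,P)$ be strict and $0<\gamma<\gamma(\lambda)$. There are $T>0$ and a continuous $w^0$ on $[0,T]$ such that, along (4) with $\xi(0)=0$,*
$$\min_u\int_0^T\big(H_{\lambda,P}(\xi,u,w^0)-\gamma^2|w^0|^2\big)dt>0.$$

*Proof.* Denote the integral, from a general initial state, by $I_\gamma(\xi_0,u,w)$. It is strictly convex and coercive in $u$, so its minimum is attained.

Suppose the claim fails. Then for every $T$ and continuous $w$, some $u$ has $I_\gamma(0,u,w)\le0$. Strictness gives $\|(\xi,u)\|_2\le c\|w\|_2$, with $c$ independent of $T$. Fix $\gamma'\in(\gamma,\gamma(\lambda))$ and superpose an exponentially decaying motion from $\xi_0$. Uniformly in $T$ and $w$,
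$$\min_uI_{\gamma'}(\xi_0,u,w)\le c|\xi_0|^2+c|\xi_0|\|w\|_2-(\gamma'^2-\gamma^2)\|w\|_2^2\le c|\xi_0|^2. \tag{11}$$

Consider the Riccati equation
$$\xi^T\dot S\xi=\min_u\max_w\big(H_{\lambda,P+S}-\gamma'^2|w|^2\big),\qquad S(0)=0.$$
The Hamiltonian contains no product of $u$ and $w$, so the two optimizations separate. Strictness gives $\dot S(0)\succ0$. Differentiation gives an equation of the form $\ddot S=A_S^T\dot S+\dot SA_S$, so $\dot S\succ0$ as long as $S$ exists.

On any such interval $[0,T]$, the saddle trajectory from $\xi_0$ has payoff $\xi_0^TS(T)\xi_0$. With costate $2S(T-t)\xi(t)$, it satisfies the first-order conditions for minimization over $u$ when its disturbance signal is frozen. By convexity it is the minimizer, so (11) gives $S(T)\preceq cI$.

Therefore $S$ exists for all time and increases to an equilibrium $S_\infty\succ0$. The minimizing gain $K$ satisfies (8) at level $\gamma'$ with the matrix $P+S_\infty$. Setting $w=0$ gives $\xi^TS_\infty(A+BK)\xi<0$ for $\xi\ne0$, so $A+BK$ is Hurwitz. This contradicts $\gamma'<\gamma(\lambda)$. ∎

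## V. Stability and Optimality Analysis

Property 2 alone gives no lower bound for the vehicle, since a competing controller may use very slow or very large maneuvers. The next two lemmas treat these possibilities.

**Lemma 4.** *For every strict pair there is a matrix $N$ such that $W\triangleq\lambda^Tz+\xi^TP\xi+2z^TN\xi$ satisfies, along (2),*
$$L+\dot W=\bar H(\zeta,u,w)+\lambda^TEe+O(|\zeta|^2n+|\zeta||e|). \tag{12}$$
*The quadratic form $\bar H$ equals $H_{\lambda,P}$ on $z=0$ and is positive definite on $w=0$.*

*Proof.* By (3), equation (12) holds with
$$\bar H=L+\lambda^T\bar\Pi+2(\xi^TP+z^TN)(A\xi+A_zz+Bu+B_ww).$$
The projection lemma [22] states that if a quadratic form in $x$ is positive definite on both $\ker U_1$ and $\ker U_2$, then adding $2(U_1x)^TNU_2x$ makes it positive definite for some $N$.

Apply it to $\bar H$ with $w=0$ and $N=0$, taking $x=(\zeta,u)$, $U_1x=z$ and $U_2x=A\xi+A_zz+Bu$. On $\ker U_1$ the form is positive definite by strictness. On $\ker U_2$ it equals $L$ by Assumption 2. ∎

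**Lemma 5.** *Fix $\gamma$, a closed ball $\{|\zeta|\le b\}$ in the domain of (2), and a continuous $W$ with $W(0)=0$. There is $\delta>0$ with the following property.*

*Let a trajectory have $|\zeta(0)|\le\delta$ and $|w|,|e|\le\delta^2$, and let $\beta\le\delta^3$. Let $\Phi(t)$ be right-continuous and piecewise absolutely continuous, with only upward jumps. Suppose that $|\Phi-W(\zeta)|\le\delta$ and, almost everywhere, $r+\dot\Phi\ge\beta$ whenever $|\zeta|\le b$. Then*
$$\int_0^tr\,d\tau\ge\Phi(0)-\Phi(t)+\beta t\quad\text{whenever }|\zeta(t)|\le\delta, \tag{13}$$
*and $\liminf_{t\to\infty}t^{-1}\int_0^tr\,d\tau\ge\beta$.*

*Proof.* When $b/2\le|\zeta|\le b$ and $|w|,|e|\le1$, one has $|\dot\zeta|\le cL$. Crossing this annulus therefore costs $\int L\,dt\ge c_0$ for some $c_0>0$. Choose $\delta<\min(1,b/2)$ so small that $|W|+\delta\le c_0/4$ for $|\zeta|\le\delta$, and $\gamma^2\delta^4+\delta^3\le L/2$ for $|\zeta|\ge\delta$.

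Let $|\zeta(t)|\le\delta$. Only finitely many excursions $(t_1,t_2)\subset[0,t]$ from the $\delta$-ball leave the $b$-ball. On each of them,
$$\int_{t_1}^{t_2}(r-\beta)\,d\tau\ge\tfrac12\int_{t_1}^{t_2}L\,d\tau\ge\tfrac12c_0\ge\Phi(t_1)-\Phi(t_2).$$
On the remaining intervals, integrate $r+\dot\Phi\ge\beta$. The jumps have the favorable sign, and summation gives (13).

For arbitrary $t$, apply (13) at the last visit to the $\delta$-ball. After that visit $r\ge\beta$, so $\int_0^tr\,d\tau\ge\beta t-c_0/2$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\Lambda$ is bounded.*

*(b) For every $\lambda\ne0$, some harmonic motion has $\lambda^T\langle\Pi\rangle<0$.*

*(c) $V(\zeta)=O(|\zeta|)$ as $\zeta\to0$.*

*When these conditions hold,*
$$\lim_{\zeta\to0}\frac{V(\zeta)}{V_0(\zeta)}=1.$$
*Moreover, for every $\varepsilon>0$ there is a sampled state feedback which, for $w=e=0$ and small $\zeta(0)$, has cost at most $(1+\varepsilon)V_0(\zeta(0))$ and gives $|\zeta(t)|+|u(t)|\le c|\zeta(0)|^{1/2}\exp(-t/c)$.*

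*Proof.* A closed convex set containing zero is unbounded exactly when it contains a ray from zero. By (6), this proves the equivalence of (a) and (b).

For a strict pair and $w=e=0$, Lemma 4 gives $L+\dot W\ge0$ on a small ball, for all $u$. A trajectory of finite cost approaches zero along a sequence of times. Lemma 5 with $\Phi=W(\zeta)$ and $\beta=0$ therefore gives
$$V(\zeta)\ge\lambda^Tz+\xi^TP\xi+2z^TN\xi\quad\text{near }0. \tag{14}$$
If $V\le c|\zeta|$, taking $\xi=0$ in (14) gives $|\lambda|\le c$ on $\operatorname{int}\Lambda$. Thus (c) implies (a).

Assume (a) and fix $0<\varepsilon<1/4$. By Lemma 2 and compactness, there are finitely many strict pairs whose critics have maximum at least $(1-\varepsilon)V_0$ on $\{\rho=1\}$. By homogeneity the same holds everywhere. The last term of (14) is $O(\rho^3)$, so $\liminf V/V_0\ge1-\varepsilon$.

For the upper bound, apply Lemma 1(i) at each point of $\{\rho=1\}$. Its strict inequalities persist nearby, so finitely many maneuvers cover this set. At a sampling time, let $a=\rho(\zeta)$, select a maneuver for $(\xi/a,z/a^2)$, and apply its control multiplied by $a$. Sample again when it ends. If $a=0$, apply $u=0$.

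By Property 2, for small $a$ the step costs at most $V_0(\zeta)+2\varepsilon a^2$. It keeps $\rho+|u|\le ca$ and ends with $\rho\le2\varepsilon a$. Summing a geometric series bounds the total cost by $(1+O(\varepsilon))V_0(\zeta(0))$. The step lengths are bounded and $|\zeta|\le\rho\le c|\zeta|^{1/2}$ near zero, which gives the exponential estimate. Since $\varepsilon$ is arbitrary, the limit and (c) follow. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\Lambda$ be bounded. Then $\gamma^*$ in (9) is finite, and the following hold.*

*(i) Let $\gamma>\gamma^*$ and $\varepsilon>0$. For every sufficiently small $a>0$ there is a switched state feedback, depending on $a$ and measuring neither disturbance, such that $\rho(\zeta(t))+|u(t)|\le ca$ and*
$$\int_0^tL\,d\tau\le\int_0^t\big(\gamma^2|w|^2+h(Ee)\big)d\tau+\varepsilon a^2t+ca^2. \tag{15}$$
*This holds for all $t\ge0$, all initial states with $\rho\le a$, and all measurable disturbances with $|w|\le a$ and $|e|\le a^2$. The constant $c$ is independent of $a$.*

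*(ii) If $\gamma>\gamma^*$ and $|e|\le1$, then $\lim_{a\to0}a^{-2}\mathcal V_\gamma(a,a^2e)=h(Ee)$.*

*(iii) If $0<\gamma<\gamma^*$, then $\liminf_{a\to0}a^{-2}\mathcal V_\gamma(a,0)>0$.*

*Proof.* Fix $K_0$ with $A+BK_0$ Hurwitz. A large multiple of a Lyapunov matrix and a large $\gamma$ satisfy (8) for all $\lambda\in\Lambda$. Hence $\gamma^*<\infty$.

*Part (i): a finite family of laws.* Consider first the model (4) with $|w|,|e|\le1$. Choose $\varrho\ge1$ with $\Lambda\subset\{|\lambda|<\varrho\}$. Each $\lambda_0$ with $|\lambda_0|\le2\varrho$ is assigned a law $u=K\xi+\sigma(t)$, with $A+BK$ Hurwitz and $\sigma$ bounded. Under any such law, for all $T$,
$$|\xi(T)|^2\le c(1+|\xi(0)|^2),\qquad\int_0^T|\dot z|\,dt\le c(T+|\xi(0)|^2). \tag{16}$$

If $\lambda_0\in\Lambda$, take $K$ from (8) and $\sigma=0$. Integrate (8) and use (16). For all $\lambda$ in a neighborhood of $\lambda_0$, chosen inside $\{|\lambda|<\varrho\}$,
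$$\int_0^T(\ell+\lambda^T\dot z)\,dt\le\int_0^T\big(\gamma^2|w|^2+h(Ee)\big)dt+\varepsilon T+c(1+|\xi(0)|^2). \tag{17}$$

If $\lambda_0\notin\Lambda$, take a harmonic motion $(\xi^h,u^h)$ with $\langle\ell+\lambda_0^T\Pi\rangle=-\alpha<0$, and let $u=K_0(\xi-\mu\xi^h)+\mu u^h$. The response is the sum of $\mu(\xi^h,u^h)$, a decaying transient, and a term due to $w$ that is bounded independently of $\mu$. At $\lambda_0$, the left side of (17) is therefore at most
$$(-\alpha\mu^2+c\mu+c)T+c_\mu(1+|\xi(0)|^2).$$
Choose $\mu$ so that the coefficient of $T$ is below $-2$. By (16), for all $\lambda$ near $\lambda_0$,
$$\int_0^T(\ell+\lambda^T\dot z)\,dt\le-T+c(1+|\xi(0)|^2). \tag{18}$$
Since $h\ge0$, this also implies (17). Finitely many of these neighborhoods cover $\{|\lambda|\le2\varrho\}$. Neither the neighborhoods nor the laws depend on $T$.

*Part (i): switching.* At the start of each block of length $T$, set
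$$\hat\lambda=z/T^2$$
and apply, with its clock reset, the first law whose neighborhood contains $\hat\lambda$. Choose $c_1\ge2$ so that every law gives $|\xi(t)|\le c\exp(-t/c)|\xi(0)|+c_1-2$. Define
$$\Omega\triangleq\{|\xi|\le c_1,\ |z|\le2\varrho T^2\},\qquad\Psi\triangleq|z|^2/(2T^2).$$

On a block starting in $\Omega$, the increment of $z$ satisfies $|\Delta z|\le cT$. Hence $\Delta\Psi\le\hat\lambda^T\Delta z+c$, with $c$ independent of $T$. For sufficiently large $T$:

- the block ends with $|\xi|\le c_1-1$;
- if $|\hat\lambda|\ge\varrho$, then (18) applies and $\Delta\Psi\le-1$;
- if $|\hat\lambda|<\varrho$, the block ends with $|z|\le\frac32\varrho T^2$.

Thus all blocks starting in $\Omega$ end in a fixed compact subset of its interior. For large $T$, (17) also gives
$$\int_0^T\ell\,dt+\Delta\Psi\le\int_0^T\big(\gamma^2|w|^2+h(Ee)\big)dt+2\varepsilon T.$$

Fix such a $T$ and apply the controller to the scaled variables of Property 2. For small $a$, blocks of the true system still end in $\Omega$, and the last inequality holds for the scaled true cost with $3\varepsilon$ in place of $2\varepsilon$. Sum over blocks. The initial value of $\Psi$ and the last incomplete block contribute a constant. Undoing the scaling and renaming $\varepsilon$ proves (i).

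*Part (ii).* The upper bound follows from (i). For the lower bound, let $w=0$ and take a strict pair with any prescribed $\lambda\in\operatorname{int}\Lambda$. Under the force $a^2e$, Lemma 4 gives $L+\dot W\ge a^2(\lambda^TEe-\varepsilon)$ on a ball independent of $a$. By Lemma 5, for small $a$ every control has mean cost at least $a^2(\lambda^TEe-\varepsilon)$. Let $a\to0$, then $\varepsilon\to0$, and take the supremum over $\lambda$.

*Part (iii).* For $0<\vartheta<1$, one has $\vartheta H_{\lambda,P/\vartheta}\le H_{\vartheta\lambda,P}$, so $\gamma(\vartheta\lambda)^2\ge\vartheta\gamma(\lambda)^2$. Hence some $\lambda\in\operatorname{int}\Lambda$ has $\gamma(\lambda)>\gamma$. Take a strict pair for it, $W$ and $\bar H$ from Lemma 4, and $T$ and $w^0$ from Lemma 3. Normalize $\max|w^0|=1$, and write the positive minimum in Lemma 3 as $2\beta_0T$.

Let $\dot\zeta=\mathcal F(\zeta,u,w)$ be the linearization of (2) with $e=0$. Its solutions from zero have $z\equiv0$. The minimizer $(\zeta^0,u^0)$ of Lemma 3 therefore also minimizes the integral with $\bar H$ in place of $H_{\lambda,P}$. Its first-order conditions provide a $C^1$ costate $p$, with $p(T)=0$, such that the left side of
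$$\bar H(\zeta,u,w^0)-\gamma^2|w^0|^2+\dot p^T\zeta+p^T\mathcal F(\zeta,u,w^0)=\bar H(\zeta-\zeta^0,u-u^0,0)+m(t) \tag{19}$$
is stationary in $(\zeta,u)$ at $(\zeta^0,u^0)$. That side is quadratic, so (19) holds identically for some function $m$. Integration along the minimizer gives $\int_0^Tm\,dt=2\beta_0T$.

For $t=jT+\tau$ with $0\le\tau<T$, let the disturbance play $w=a\varsigma_jw^0(\tau)$. The sign $\varsigma_j=\pm1$ is chosen so that $\varsigma_jp(0)^T\zeta(jT)\ge0$. Against any nonanticipative controller, this defines $w$ by induction. Set
$$\Phi(t)=W(\zeta)+a\varsigma_jp(\tau)^T\zeta-a^2\int_0^\tau(m-2\beta_0).$$
The function $\Phi$ tends to $W(\zeta)$ at the end of each block, so its jumps are upward. By (3), (12) and (19),
$$r+\dot\Phi=\bar H(\zeta-a\varsigma_j\zeta^0,u-a\varsigma_ju^0,0)+2\beta_0a^2+O\big(|\zeta|(|\zeta|+|u|+a)^2\big).$$

Denote the first term on the right by $\Xi$. Positive definiteness gives $(|\zeta|+|u|+a)^2\le c(\Xi+a^2)$. Hence $r+\dot\Phi\ge\beta_0a^2$ on a ball independent of $a$, for all $u$. For small $a$, Lemma 5 yields $\mathcal V_\gamma(a,0)\ge\beta_0a^2$. ∎

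**Remark 1.** Two obstacles to a direct extension of [1] follow, whether or not $\Lambda$ is bounded. First, (14) gives $V(0,z)\ge|z|/c$ near zero, so $V$ is not differentiable at the station. Second, if $Ee\ne0$, the proof of (ii) shows that the force $a^2e$ costs at least $a^2/c$ per unit time. A finite $L_2$ gain would give $O(a^4)$. No controller therefore has a finite $L_2$ gain from $e$ to $(\zeta,u)$ when $E\neq0$, and the linear charge $h(Ee)$ in (15) cannot be made quadratic.

**Remark 2.** Discarding the uncontrollable modes can give the wrong attenuation level. Consider $Q=I$, $R=I$ and
$$\dot\xi_1=u_1,\quad\dot\xi_2=u_2,\quad\dot\xi_3=-\xi_3+w,\quad\dot z=\xi_1u_2-\xi_2u_1+\xi_3^2.$$
Completing the square and testing circular motions gives $\Lambda=[-2,2]$. On this interval the $(\xi_1,\xi_2,u)$ part of $\ell+\lambda\Pi$ is nonnegative and unaffected by $w$, so $\gamma(\lambda)^2=\max(1+\lambda,0)$. The stabilizable part of the linearization predicts $\gamma(0)=1$, whereas $\gamma^*=\sqrt3$. The difference is the cost of undoing the second-order drift caused by $w$.

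## VI. A Vehicle with One Thruster

Consider a hull of revolution with
$$M=\operatorname{diag}(m_1,m_2,m_2,I_1,I_2,I_2),\qquad D=\operatorname{diag}(d_1,d_2,d_2,d_4,d_5,d_5),$$
and the Kirchhoff Coriolis terms determined by $M$ [21]. A thruster at the body point $(0,0,l)$, directed along $(F,1,1)$, gives $B_a=(F,1,1,-l,lF,0)^T$ and $k=3$.

**Theorem 3.** *Suppose that $m_1<m_2$, $d_4^2<4\kappa I_1$ and $5/4<I_2/I_1<d_2/d_1$. Then there are $F,l>0$ for which $\Lambda$ is bounded. Theorems 1 and 2 consequently apply to all twelve states with one input.*

*Proof.* Let
$$Z_1=d_1\eta_1+m_1\nu_1,\quad Z_2=d_2\eta_2+m_2\nu_2,\quad Z_3=d_2\eta_3+m_2\nu_3,\quad Z_4=d_5\psi+I_2\nu_6,$$
and take $z=(Z_1/F-Z_2,\ Z_2-Z_3,\ Z_4)$. Put $I_\Delta=I_2-I_1$, $G_1(s)=(I_1s^2+d_4s+\kappa)^{-1}$ and $G_2(s)=(I_2s^2+d_5s+\kappa)^{-1}$.

The harmonic motion with $\hat u=1$ and $s=i\omega\neq0$ has
$$\hat\nu_1=\frac F{d_1+m_1s},\quad\hat\nu_2=\hat\nu_3=\frac1{d_2+m_2s},\quad\hat\phi=-lG_1,\quad\hat\theta=lFG_2,\quad\hat\psi=0.$$
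On this motion, the quadratic parts of $\dot Z_1,\dots,\dot Z_4$ are, respectively,
$$(d_1\theta-m_2\dot\theta)\nu_3,\qquad-(d_2\phi-m_2\dot\phi)\nu_3,$$
$$(d_2\phi-m_2\dot\phi)\nu_2-(d_2\theta-m_1\dot\theta)\nu_1,\qquad(d_5\phi-I_\Delta\dot\phi)\dot\theta-(m_2-m_1)\nu_1\nu_2.$$
Averaging gives
$$2\langle\Pi\rangle=\big(l(\alpha_1-\alpha_2),\ l(2\alpha_2+F^2\alpha_3),\ F(l^2\alpha_4-\alpha_5)\big), \tag{20}$$
where $\alpha_1(\omega),\dots,\alpha_5(\omega)$ are the real parts of
$$G_2\frac{d_1-m_2s}{d_2-m_2s},\quad G_1,\quad G_2\frac{d_2-m_1s}{d_1-m_1s},\quad(d_5-I_\Delta s)sG_1(s)G_2(-s),\quad\frac{m_2-m_1}{(d_1+m_1s)(d_2-m_2s)}.$$

Each $\alpha_j$ is continuous on $[0,\infty)$, and $\omega^2\alpha_j$ has a finite limit. Define
$$\mathcal I[\alpha]\triangleq\tau\kappa\,\alpha(0)+\lim_{\omega\to\infty}\omega^2\alpha(\omega)+\varepsilon\int_0^\infty\alpha\,d\omega.$$
With $q=d_1/d_2$ and $\varepsilon=0$,
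$$\mathcal I[\alpha_1]=\tau q-1/I_2,\qquad\mathcal I[\alpha_2]=\tau-1/I_1,\qquad\mathcal I[\alpha_3]=\tau/q-1/I_2.$$
Also $\mathcal I[\alpha_4]=I_\Delta/(I_1I_2)>0$, and $\mathcal I[\alpha_5]>0$ for $\tau>0$.

The choice $\tau=(1/I_1-1/I_2)/(1-q)>0$ makes $\mathcal I[\alpha_1-\alpha_2]=0$. It gives $\mathcal I[\alpha_2]<0$ because $I_2/I_1<1/q$. It gives $\mathcal I[\alpha_3]>0$ because $I_2/I_1-1>1/4\ge q(1-q)$. For small $\varepsilon>0$, a small adjustment of $\tau$ preserves the equality and all these signs. Set
$$F^2=-2\mathcal I[\alpha_2]/\mathcal I[\alpha_3],\qquad l^2=\mathcal I[\alpha_5]/\mathcal I[\alpha_4].$$
Then $\mathcal I$ annihilates all three components of (20). Since $\tau,\varepsilon>0$, a linear combination of them that is nonnegative at every frequency vanishes identically.

To obtain condition (b) of Theorem 1, it remains to show that
$$c_1(\alpha_1-\alpha_2)+c_2(2\alpha_2+F^2\alpha_3)+c_3(l^2\alpha_4-\alpha_5)\equiv0$$
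has no nonzero real solution. Extend each real part $\operatorname{Re}U(i\omega)$ to the rational function $(U(s)+U(-s))/2$. Let $s_0$ be a pole of $G_1$, which is simple and nonreal. Then
$$1/G_2(\pm s_0)=s_0(I_\Delta s_0-d_4\pm d_5)\ne0,$$
so only $\alpha_2$ and $\alpha_4$ can have a pole at $s_0$. Their residues give
$$2c_2-c_1+c_3l^2\Big(-1-\frac{d_4}{I_\Delta s_0-d_4-d_5}\Big)=0.$$
The bracket is nonreal, so $c_3=0$ and $c_1=2c_2$. The identity becomes $c_2(2\alpha_1+F^2\alpha_3)\equiv0$. Evaluation at $\omega=0$ gives $c_2=0$. ∎

## VII. Conclusion

Small-signal station keeping has been solved to leading order for smooth underactuated vehicles whose harmonic drifts positively span the uncontrollable directions. One family of critics determines the regulation value, the cost of a steady force, and the long-run attenuation level. The lower bounds hold for the nonlinear vehicle against every causal controller, and switched state feedback approaches them.

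The results require a known model and a measured state. They give no estimate of the admissible amplitude or of the number of stored laws, and the smoothness hypothesis excludes drag of the form $|\nu_i|\nu_i$. Future work includes removing these restrictions, learning $\Lambda$ from data, and deciding whether $\gamma^*$ remains the threshold when the term $\varepsilon a^2t$ is omitted from (15).
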